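\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf A SHORT PROOF OF THE TAIL CHARACTERIZATION\\[2mm]
OF THE SPACES $B(\phi)$ OF RANDOM VECTORS}

\vspace{5mm}
{\sc Abstract.}
\end{center}

Let $\phi$ be an even convex function on $\R^d$ with $\phi(0)=0$, whose domain
is open and which dominates a positive multiple of $|\lambda|^2$ near the
origin. We give a short proof of the theorem of Ostrovsky and Sirota that a
centered random vector with octant tails at most $e^{-\phi^*(x)}$ has moment
generating function at most $e^{\phi(C\lambda)}$. One elementary integral
handles all $\lambda$ at once, and $C$ is explicit. We require either that the
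octants be closed or that no coordinate have an atom at zero; with neither
proviso the statement is false. For $\phi$ even in each variable, the same
lemma gives the characterizations by moments (marginal ones included) and by an
Orlicz norm.

\medskip
{\it Key words and phrases:} random vector, tail function, moment generating
function, Young--Fenchel transform, Grand Lebesgue norm, Orlicz norm.

\medskip
{\it Mathematics Subject Classification:} 60E15, 46E30.

\section{Introduction. Earlier results.}

A centered random variable $\xi$ belongs to $B(\phi)$ if
$\E e^{\lambda\xi}\le e^{\phi(\tau\lambda)}$ for some $\tau$ and all $\lambda$.
The choice $\phi(\lambda)=\lambda^2/2$ gives Kahane's subgaussian variables
\cite{Kahane}. For general $\phi$, Kozachenko and Ostrovsky \cite{KO} described
this space by tails, by moments and by an Orlicz norm; see also \cite{BK,O}.

Ostrovsky and Sirota \cite{OS15} developed the theory for random vectors. Its
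central result is the converse of Chernoff's inequality,
\cite[Theorem 6.1 and Corollary 6.1]{OS15}: a centered vector whose octant
tails are bounded by $e^{-\phi^*}$ belongs to $B(\phi)$. An earlier version is
\cite[Theorem 7.2]{OS12}, and the theorem reappears as the main result of
\cite{OS16}. The proofs in \cite{OS15,OS16} have four parts:
\begin{enumerate}
\item a separate argument for small $\lambda$;
\item integration by parts in $d$ variables for large $\lambda$;
\item a bound for the resulting Laplace integral, which needs the convergence
of $\int e^{\phi^*(\gamma x)-\phi^*(x)}dx$ for some $\gamma<1$
(a hypothesis in \cite{OS16});
\item absorption of that constant and of the factor $\prod_j|\lambda_j|$ into
the exponent.
\end{enumerate}
The scalar treatment in \cite[Section 3]{KOS} has the same plan. Recently
Khribch and Ch\'erief-Abdellatif \cite{KC} found the centered scalar law with
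the largest moment generating function under a given tail bound. We do not use
any of these results.

\medskip
{\bf Our aim is to replace these four parts by the single integral}
$$
\int_0^\infty (e^s-1)e^{-ts}\,ds=\frac1{t(t-1)},\qquad t=1+\frac a{|\lambda|},
$$
where $a>0$ is fixed. For this $t$ the integral is of order $|\lambda|^2$ near
zero and of order $|\lambda|$ at infinity, so it is at most a constant times
$\phi(\lambda)$ everywhere. At the same time $t\lambda$ stays at distance $a$
from $\lambda$, so convexity controls $\phi(t\lambda)$.

The use of Young's inequality at a dilated argument comes from \cite{OS15},
where the dilation is constant. Passing to coordinates is used for moment norms
in \cite[Theorem 7.3]{OS12}, under an extra condition on $\phi$. Removing the
linear term of the exponential by centering is the classical step in
Bernstein's inequality. The choice of $t$ above is the ingredient that we have
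not met elsewhere.

The statement in \cite{OS15} needs one correction. Its tail function is defined
by strict inequalities, so it ignores all mass on the coordinate hyperplanes,
and for $d\ge2$ the literal statement is false (Example 3.1). We prove it as
printed for vectors that put no mass on these hyperplanes. We prove it for all
centered vectors with the non-strict tail function of \cite{OS12}, and in this
form the tail condition is necessary as well as sufficient. Both forms cover
every function $\phi$ admitted in \cite{OS15}.

Section 2 fixes the notation, and Section 3 contains the theorem and its whole
proof. Sections 4 and 5 treat moments and Orlicz norms when $\phi$ is even in
each variable. Section 6 shows that those two sections need such a restriction.

\section{Notation, definitions and assumptions.}

Let $d\ge1$. We write $(\lambda,x)$ and $|\lambda|$ for the scalar product and
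the Euclidean norm, $\ee_1,\dots,\ee_d$ for the standard basis, and
$\Theta=\{-1,1\}^d$. Inequalities between vectors are coordinatewise.

\head{Definition 2.1.} The class $Y_0$ consists of the even convex functions
$\phi:\R^d\to[0,\infty]$ such that $\phi(0)=0$, the set $V=\{\phi<\infty\}$ is
open, and $\liminf_{\lambda\to0}\phi(\lambda)/|\lambda|^2>0$. We put
$$
\phi^*(x)=\sup_\lambda\,[(\lambda,x)-\phi(\lambda)].
$$

The functions of the classes $Y(\R^d)$ and $Y(V)$ of \cite{OS15}, extended by
$+\infty$ outside $V$, lie in $Y_0$, because their Hessian at the origin is
positive definite. The smoothness and the growth of the mixed derivative
assumed there will not be needed.

Throughout, $\phi\in Y_0$. Being convex, $\phi$ is continuous on $V$, so we can
fix $a,c,M>0$ with
\begin{equation}\label{const}
\phi(\lambda)\ge c|\lambda|^2\quad(|\lambda|\le a),\qquad
\phi(\lambda)\le 2M\quad(|\lambda|\le 2a).
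\end{equation}
Convexity and $\phi(0)=0$ imply that
\begin{equation}\label{mono}
u\mapsto\phi(u\lambda)/u\quad\mbox{is nondecreasing on }(0,\infty).
\end{equation}
In particular $\phi(\lambda)\ge ca|\lambda|$ for $|\lambda|\ge a$, and hence
\begin{equation}\label{low}
\phi(\lambda)\ge\frac{ca|\lambda|^2}{a+|\lambda|},\qquad\lambda\in\R^d.
\end{equation}

\head{Definition 2.2.} For a centered random vector $\xi=(\xi_1,\dots,\xi_d)$,
let $\|\xi\|_{B(\phi)}$ be the infimum of those $\tau>0$ for which
\begin{equation}\label{norm}
\max_{\epsilon\in\Theta}\E\exp\Big(\sum_j\epsilon_j\lambda_j\xi_j\Big)
\le e^{\phi(\tau\lambda)},\qquad\lambda\in\R^d.
\end{equation}
The space $B(\phi)$ consists of the centered vectors of finite norm.

A positive finite infimum is attained: replace $\lambda$ by $\lambda/\tau$ and
use Fatou's lemma. In \cite{OS15} only $\lambda\in V$ is considered. For
$\tau\ge1$ this is the same requirement, so the space is the same.

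\head{Definition 2.3.} For $x\ge0$ the closed and the open tail functions are
\begin{align*}
T(\xi,x)&=\max_{\epsilon\in\Theta}\Pb(\epsilon_j\xi_j\ge x_j\mbox{ for all }j),\\
U(\xi,x)&=\max_{\epsilon\in\Theta}\Pb(\epsilon_j\xi_j> x_j\mbox{ for all }j).
\end{align*}
The first is used in \cite{OS12} and the second in \cite{OS15}.

\section{Tails.}

\head{A. From the norm to the tails.}

\medskip
This direction is Chernoff's inequality, with its usual proof.

\head{Proposition 3.1.} {\it If $\|\xi\|_{B(\phi)}\le1$, then
$U(\xi,x)\le T(\xi,x)\le e^{-\phi^*(x)}$ for all $x\ge0$.}

\head{Proof.} If $\epsilon_j\xi_j\ge x_j$ for all $j$, then
$\sum_j\epsilon_j|\lambda_j|\xi_j\ge(\lambda,x)$ for every $\lambda\in\R^d$. By
Markov's inequality and \eqref{norm}, this has probability at most
$e^{\phi(\lambda)-(\lambda,x)}$. Take the infimum over $\lambda$. \hfill$\Box$

\head{B. From the tails to the norm.}

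\medskip
For $K>0$ put
$$
C(K)=d\Big(2+\frac{Ke^M}{ca^2}\Big).
$$

\head{Theorem 3.1.} {\it Let $\phi\in Y_0$, and let $\xi$ be a centered random
vector satisfying one of the following conditions:

\smallskip
{\rm(a)} $T(\xi,x)\le e^{-\phi^*(x)}$ for all $x\ge0$;

{\rm(b)} $U(\xi,x)\le e^{-\phi^*(x)}$ for all $x>0$, and $\Pb(\xi_j=0)=0$ for
all $j$.

\smallskip\noindent
Then $\|\xi\|_{B(\phi)}\le C(2^d)$. In particular,
$\E e^{(\lambda,\xi)}\le e^{\phi(C(2^d)\lambda)}$ for all $\lambda\in\R^d$.}

\medskip
We state the computation as a lemma, since it will be used again.

\head{Lemma 3.1.} {\it If $\xi$ is centered and
\begin{equation}\label{key}
\Pb(|\lambda_j\xi_j|>s)\le Ke^{\phi(\lambda)-s}
\qquad(\lambda\in\R^d,\ s>0,\ 1\le j\le d),
\end{equation}
then $\|\xi\|_{B(\phi)}\le C(K)$.}

\head{Proof.} Put $A=Ke^M/(ca^2)$. Fix $\lambda\ne0$, and let
$\eta=\pm\lambda_j\xi_j$ and $t=1+a/|\lambda|$. Applied to $t\lambda$ and $ts$,
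\eqref{key} gives $\Pb(|\eta|>s)\le Ke^{\phi(t\lambda)-ts}$. Since $\E\eta=0$
and $e^y-1-y\le e^{|y|}-1-|y|=\int_0^{|y|}(e^s-1)\,ds$, we get
$$
\E e^\eta\le1+\int_0^\infty(e^s-1)\,\Pb(|\eta|>s)\,ds
\le1+\frac{Ke^{\phi(t\lambda)}}{t(t-1)}.
$$
The point $t\lambda$ is the midpoint of $2\lambda$ and $2a\lambda/|\lambda|$.
So by \eqref{const} and \eqref{low},
$$
\phi(t\lambda)\le\frac{\phi(2\lambda)}2+M,\qquad
\frac1{t(t-1)}=\frac{|\lambda|^2}{a(a+|\lambda|)}\le\frac{\phi(\lambda)}{ca^2}.
$$
Therefore
$$
\E e^\eta\le1+A\phi(\lambda)e^{\phi(2\lambda)/2}
\le e^{A\phi(\lambda)+\phi(2\lambda)/2}\le e^{\phi((A+2)\lambda)}.
$$
The last step holds because, by \eqref{mono}, both $\phi(\lambda)$ and
$\phi(2\lambda)/2$ are at most $\phi((A+2)\lambda)/(A+2)$. Finally, by
convexity of the exponential,
$$
\E\exp\Big(\frac1d\sum_j\epsilon_j\lambda_j\xi_j\Big)
\le\frac1d\sum_j\E e^{\epsilon_j\lambda_j\xi_j}\le e^{\phi((A+2)\lambda)}.
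$$
This is \eqref{norm} with $\tau=d(A+2)$. \hfill$\Box$

\head{Proof of Theorem 3.1.} We check \eqref{key} with $K=2^d$. We may assume
$\lambda_j\ne0$; put $y=s/|\lambda_j|$. As $\phi$ is even,
$\phi^*(x)\ge|(\lambda,x)|-\phi(\lambda)$ for every $x$. In case (a), summing
over the signs gives
$$
\Pb(|\xi_j|\ge y)\le2^d\,T(\xi,y\ee_j)\le2^de^{\phi(\lambda)-s}.
$$
In case (b), take $x=y\ee_j+(\delta,\dots,\delta)$ with $\delta>0$. In the same
way,
$$
\Pb(|\xi_k|>x_k\mbox{ for all }k)\le2^d\,U(\xi,x)
\le2^de^{\phi(\lambda)-|(\lambda,x)|}.
$$
As $\delta\downarrow0$, the right side tends to $2^de^{\phi(\lambda)-s}$. The
left side tends to $\Pb(|\xi_j|>y)$, because no coordinate has an atom at zero.
\hfill$\Box$

\medskip
Since $T(\xi,x)=T(\xi/\theta,x/\theta)$, Proposition 3.1 and Theorem 3.1(a)
together give the characterization.

\head{Corollary 3.1.} {\it For a centered random vector $\xi$, let
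$\theta(\xi)$ be the infimum of those $\theta>0$ for which
$T(\xi,x)\le e^{-\phi^*(x/\theta)}$ for all $x\ge0$. Then
$$
\theta(\xi)\le\|\xi\|_{B(\phi)}\le C(2^d)\,\theta(\xi).
$$
In particular, $\xi\in B(\phi)$ if and only if $\theta(\xi)<\infty$.}

\head{Example 3.1.} The condition on atoms in (b) cannot be deleted. Let
$d\ge2$ and $\xi=(\eta,0,\dots,0)$, where $\eta$ is centered and
$\E e^{u|\eta|}=\infty$ for all $u>0$. Then $U(\xi,x)=0$ for all $x\ge0$, but
$\xi$ belongs to no space $B(\phi)$.

\section{Comparison with moments.}

As in \cite{OS15}, call $\phi$ {\it absolutely even} if it is even in each
variable separately. This is automatic for $d=1$.

Let $r\ne0$ range over the vectors with all $r_j\in\{0\}\cup[1,\infty)$. With
$0^0=1$, put
$$
\Psi(r)=2^d\inf_{\lambda>0}e^{\phi(\lambda)}
\prod_j\Big(\frac{r_j}{e\lambda_j}\Big)^{r_j},\qquad
\|\xi\|_G=\sup_r\bigg(\frac{\E\prod_j|\xi_j|^{r_j}}{\Psi(r)}\bigg)^{1/\sum_jr_j}.
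$$
This is the Grand Lebesgue functional of \cite[Section 7]{OS15}, except that we
allow zero exponents. Without them it would vanish on the vector of
Example 3.1.

\head{Theorem 4.1.} {\it If $\phi\in Y_0$ is absolutely even and $\xi$ is
centered, then}
$$
\|\xi\|_G\le\|\xi\|_{B(\phi)}\le C(2^de^2)\,\|\xi\|_G.
$$

\head{Proof.} The first inequality is obtained as in \cite{OS15}. Let
$\|\xi\|_{B(\phi)}\le1$ and $\lambda>0$. Multiply the inequalities
$|\xi_j|^{r_j}\le(r_j/(e\lambda_j))^{r_j}e^{\lambda_j|\xi_j|}$ and take
expectations. Summing \eqref{norm} over the signs gives
$\E\exp(\sum_j\lambda_j|\xi_j|)\le2^de^{\phi(\lambda)}$, so $\|\xi\|_G\le1$.

Now let $\|\xi\|_G\le1$. We check \eqref{key} with $K=2^de^2$. It is trivial if
$s<2$, if $\lambda_j=0$, or if $\lambda\notin V$. Otherwise we may assume
$\lambda>0$, by absolute evenness and by continuity of $\phi$ in the remaining
coordinates. With $p=2\lfloor s/2\rfloor$, Markov's inequality gives
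$$
\Pb(|\lambda_j\xi_j|>s)\le\Big(\frac{\lambda_j}s\Big)^p\Psi(p\,\ee_j)
\le2^d\Big(\frac p{es}\Big)^pe^{\phi(\lambda)}\le2^de^{2+\phi(\lambda)-s}.
$$
Apply Lemma 3.1. \hfill$\Box$

\medskip
The second half uses only moments of even integer order. For $d=1$ it replaces
the saddle-point argument of \cite[Theorem 7.1]{OS15}.

\section{Comparison with Orlicz spaces.}

The Luxemburg norm associated with $N=e^{\phi^*}-1$ is
$$
\|\xi\|_N=\inf\{\tau>0:\ \E e^{\phi^*(\xi/\tau)}\le2\}.
$$

\head{Theorem 5.1.} {\it If $\phi\in Y_0$ is absolutely even and $\xi$ is
centered, then}
$$
\frac{\|\xi\|_N}{d(2^d+1)}\le\|\xi\|_{B(\phi)}\le C(2)\,\|\xi\|_N.
$$

\head{Proof.} Let $\E e^{\phi^*(\xi)}\le2$. Absolute evenness gives
$\sum_k|\lambda_k\xi_k|\le\phi(\lambda)+\phi^*(\xi)$. So \eqref{key} holds with
$K=2$ by Markov's inequality, and Lemma 3.1 gives the second inequality.

Now let $\|\xi\|_{B(\phi)}\le1$ and $h_j(y)=\phi^*(y\ee_j)$. By
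Proposition 3.1, $\Pb(|\xi_j|\ge y)\le2^de^{-h_j(y)}$ for $y\ge0$. The function
$h_j$ is even and convex, so the set $\{y\ge0:h_j(y)>s\}$ is empty or a
half-line. Letting $y$ decrease to its endpoint within this set, we obtain
$\Pb(h_j(\xi_j)>s)\le2^de^{-s}$. For $\gamma=1/(2^d+1)$ it follows that
$$
\E e^{\gamma h_j(\xi_j)}\le1+\frac{2^d\gamma}{1-\gamma}=2.
$$
By convexity, $e^{\phi^*(\gamma\xi/d)}\le d^{-1}\sum_je^{\gamma h_j(\xi_j)}$.
Hence $\|\xi\|_N\le d/\gamma$. \hfill$\Box$

\section{Final remarks.}

\head{A. Absolute evenness.} Theorem 3.1 does not need this assumption, but it
cannot be dropped from Theorems 4.1 and 5.1. Thus
\cite[Theorems 7.2 and 9.1]{OS15} need a restriction of this kind. Indeed,
$$
\phi(\lambda)=|\lambda|^2+(\lambda_1+\lambda_2)^6+(2\lambda_1+\lambda_2)^4
$$
belongs to the class $Y(\R^2)$ of \cite{OS15}. Let $\xi=(\eta,\eta)$, where
$\eta$ is symmetric and $\Pb(|\eta|>y)=\exp(-y^{6/5})$.

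Since $\phi^*(y,y)\le\sup_z(yz-z^6)\le|y|^{6/5}$, we have $\|\xi\|_N\le2$. With
$p=r_1+r_2$, the weighted arithmetic-geometric mean inequality gives
$$
\Psi(r)\ge\inf_{z>0}e^{z^6}\Big(\frac p{ez}\Big)^p\ge e^{-p}p^{5p/6}.
$$
As $\E|\eta|^p=\Gamma(1+5p/6)$, we also have $\|\xi\|_G<\infty$. But for
$\lambda=(u,-u)$, $u>0$, the left side of \eqref{norm} is at least
$$
\E e^{2u\eta}\ge e^{2u^6}\,\Pb(\eta>u^5)=e^{u^6}/2,
$$
whereas $\phi(\tau\lambda)=2\tau^2u^2+\tau^4u^4$. So $\xi\notin B(\phi)$.

\head{B. The constant.} The factor $2^d$ in Theorem 3.1 is easily removed. A
probability is at most its $d$-th root, so \eqref{key} with $K=2^d$ implies
$$
\Pb(|\lambda_j\xi_j|>ds)\le\big(2^de^{\phi(\lambda)-ds}\big)^{1/d}
\le2e^{\phi(\lambda)-s}.
$$
Lemma 3.1, applied to $\xi/d$, now gives
$\|\xi\|_{B(\phi)}\le2d^2\big(1+e^M/(ca^2)\big)$ under either hypothesis of
Theorem 3.1. We do not claim that this is optimal.

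\begin{thebibliography}{9}

\bibitem{BK} Buldygin V.V., Kozachenko Yu.V. {\it Metric Characterization of
Random Variables and Random Processes.} Translations of Mathematical Monographs
188, AMS, 2000.

\bibitem{Kahane} Kahane J.-P. {\it Propri\'et\'es locales des fonctions \`a
s\'eries de Fourier al\'eatoires.} Studia Math. 19 (1960), 1--25.

\bibitem{KC} Khribch E.M., Ch\'erief-Abdellatif B.-E. {\it Convex order under a
tail envelope.} arXiv:2612.04017 (2026).

\bibitem{KO} Kozachenko Yu.V., Ostrovsky E.I. {\it Banach spaces of random
variables of subgaussian type.} Theory Probab. Math. Statist. 32 (1985), 43--57
(in Russian).

\bibitem{KOS} Kozachenko Yu.V., Ostrovsky E., Sirota L. {\it Relations between
exponential tails, moments and moment generating functions for random variables
and vectors.} arXiv:1701.01901 (2017).

\bibitem{O} Ostrovsky E.I. {\it Exponential Estimations for Random Fields and
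its Applications.} OINPE, Moscow--Obninsk, 1999 (in Russian).

\bibitem{OS12} Ostrovsky E., Sirota L. {\it Multidimensional probabilistic
rearrangement invariant spaces: a new approach.} arXiv:1202.3130 (2012).

\bibitem{OS15} Ostrovsky E., Sirota L. {\it Vector rearrangement invariant
Banach spaces of random variables with exponential decreasing tails of
distributions.} arXiv:1510.04182 (2015).

\bibitem{OS16} Ostrovsky E., Sirota L. {\it Banach spaces characterization of
random vectors with exponential decreasing tails of distribution.}
arXiv:1601.04766 (2016).

\end{thebibliography}

\end{document}
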